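\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{From Drift Constants to Worst-Case Convergence Rates in Gibbs
Sampling for a Bayesian Hierarchical Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson and Jones established a drift condition, with rate $\gamma$,
for the block Gibbs sampler in a hierarchical linear model whose fixed
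and random effect designs are orthogonal. We ask what the constants
in that condition imply about the true convergence rate. For
single-component normal and gamma priors and $\gamma<1$, the spectral
gap is at least $(1-\gamma)(1-\kappa)-2\kappa/(\nu-2)$. Here $\kappa$
is an explicit function of the terms of the additive drift constant,
suitably normalized, and $\nu/2$ is the smaller shape parameter of the
two gamma full conditionals. The product $(1-\gamma)(1-\kappa)$ is
attained as $\nu\to\infty$, for every $0\le\gamma<1$ and $0<\kappa<1$.
A refinement involving four constants gives the exact limiting
worst-case rate. If $\kappa>1$, the gap can be exponentially small in
the sample size even while $\gamma\to0$. A slightly weaker bound, with
the same threshold, holds without orthogonality, and it extends to any
number of random factors. The bound fails for a two-component normal
mixture prior. In the health plan example of Johnson and Jones it
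shows that the convergence rate is below $0.009$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y$ be a vector of $N$ responses, $X$ a known $N\times p$ matrix of
full column rank and $Z$ a known $N\times k$ matrix. We study the
hierarchy
\begin{equation}\label{eq:model}
\begin{split}
Y\mid\beta,u,\lambda_R,\lambda_D&\sim \mathrm N_N(X\beta+Zu,\lambda_R^{-1}I_N)\\
\beta\mid u,\lambda_R,\lambda_D&\sim \mathrm N_p(b,B^{-1})\\
u\mid\lambda_R,\lambda_D&\sim \mathrm N_k(0,\lambda_D^{-1}I_k)\\
\lambda_R\sim\mathrm{Gamma}(r_1,r_2),&\qquad
\lambda_D\sim\mathrm{Gamma}(d_1,d_2),
\end{split}
\end{equation}
where the two precisions are independent, $B$ is positive definite and
$r_1,r_2,d_1,d_2>0$. Except in Section~\ref{sec:general} we assume
$X^TZ=0$. This is the model of \citet{jj} with one component in each
prior. Its posterior is explored by a Gibbs sampler that alternates
between $\xi=(u,\beta)$ and $\lambda=(\lambda_R,\lambda_D)$.

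\citet{jj} proved geometric ergodicity by means of the drift condition
\begin{equation}\label{eq:drift}
\E[V(\xi)\mid\xi']\le\gamma V(\xi')+L,\qquad
V(\xi)=\|y-X\beta-Zu\|^2+\|u\|^2 .
\end{equation}
When $Z^TZ$ is nonsingular their drift rate is
\begin{equation}\label{eq:jjgamma}
\gamma=\max\left\{\frac{k}{2r_1+N-2},\ \frac{k}{2d_1+k-2}\right\}.
\end{equation}
They use this formula to suggest how the sampler responds to $N$, $k$
and $p$, while cautioning that a drift rate does not settle such
questions. Our aim is to find out how much it does settle.

Let $\rho$ be the true convergence rate. The answer depends on two
ratios, $x_R$ and $x_D$, formed from the terms of $L$. They measure
the distance from the prior mean of $\xi$ to its least squares
estimate. Put
\begin{equation}\label{eq:kappa}
\kappa=\max_{0\le t\le1}\left\{\frac{2x_Rt^2(1-t)}{1+x_Rt^2}
+\frac{2x_D(1-t)^2t}{1+x_D(1-t)^2}\right\}
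\end{equation}
and $\nu=\min\{2r_1+N,\,2d_1+k\}$. We show that, whenever $\gamma<1$,
\begin{equation}\label{eq:main}
1-\rho\ \ge\ (1-\gamma)(1-\kappa)-\frac{2\kappa}{\nu-2}\,.
\end{equation}
We then construct models showing how far this can be taken. For each
$0\le\gamma<1$ and $0<\kappa<1$ the product in \eqref{eq:main} is
attained in the limit $\nu\to\infty$. For $\kappa>1$ there are models
with $p=k=1$ and $\gamma\to0$ in which $1-\rho\le e^{-cN}$. Thus, for
large $\nu$, the drift rate controls the spectral gap on one side of
the curve $\kappa=1$ and gives no dimension-free control on the other.
That curve is
\begin{equation}\label{eq:curve}
(x_R,x_D)=\left(\frac{27s}{(2-s)^3},\ \frac{27(1-s)}{(1+s)^3}\right),
\qquad 0\le s\le1,
\end{equation}
which passes through $(0,27)$, $(4,4)$ and $(27,0)$.

Three lines of earlier work are close to ours. The first is
qualitative. \citet{rh} and \citet{ah} proved geometric ergodicity
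without orthogonality, and \citet{dh} treat scale mixtures of normal
random effects. The second is quantitative. \citet{rs} found the exact
rate for conjugate regression and, using drift and minorization, a
bound free of $p$ for regression with independent priors.
\citet{ej} bound the rate away from one as $N\to\infty$ for vector
autoregressions of fixed dimension. \citet{jh} show that $\rho\to0$ in
random intercept models with a flat prior on $\beta$ when, among other
conditions, the group sizes grow faster than $k^{2+\delta}$.
\citet{az} obtain dimension-free mixing times under random data
generation as the number of groups grows. These asymptotic results use
structure that we do not assume, and they can apply when our bound is
vacuous. We know of no earlier bound for \eqref{eq:model} that holds at
finite sample sizes and is matched by a lower bound. \citet{qh} study
the best bound obtainable from drift and minorization over all Markov
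chains, whereas our worst case is taken within the model. The third
line concerns the shape of the posterior. It is known that conflict
between prior and data can produce several modes \citep{lh,ck}, and
this is the mechanism behind our exponentially slow examples.

Section~\ref{sec:gibbs} describes the sampler. Upper bounds on $\rho$
are given in Section~\ref{sec:upper} and matching lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:num} revisits the health plan
example. The longer proofs are in the appendix.

\section{The Gibbs Sampler}\label{sec:gibbs}

Let $\SSE$ be the residual sum of squares from the least squares fit
of $y$ on $(X,Z)$. Define
\[
\nu_R=2r_1+N,\quad \nu_D=2d_1+k,\quad c_R=2r_2+\SSE,\quad c_D=2d_2,
\]
and $\alpha_i=\nu_i/2$ for $i\in\{R,D\}$. With
$T_R=r_2+\|y-X\beta-Zu\|^2/2$ and $T_D=d_2+\|u\|^2/2$, the posterior
density is
\begin{equation}\label{eq:post}
\pi(\xi,\lambda)\propto e^{-(\beta-b)^TB(\beta-b)/2}
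\prod_i\lambda_i^{\alpha_i-1}e^{-\lambda_iT_i(\xi)} .
\end{equation}
Given $\xi$, the $\lambda_i$ are independent
$\mathrm{Gamma}(\alpha_i,T_i)$ variables. Given $\lambda$, the vector
$\xi$ is normal. All expectations below are posterior expectations. We
write
\[
\theta_i=\log\lambda_i,\qquad \partial_i=\partial/\partial\theta_i,\qquad
S_i=\lambda_iT_i,\qquad D_i(\lambda)=\E(S_i\mid\lambda).
\]
For a model without random effects, every term indexed by $D$ is
deleted.

The Markov operator of the $\xi$-chain is
$Pg=\E[\E(g\mid\lambda)\mid\xi]$. It is self-adjoint and nonnegative.
The \emph{convergence rate} $\rho$ is its norm on the square integrable
functions of mean zero. This is also the norm for the $\lambda$-chain
and the $L^2$ geometric rate of the Gibbs sampler in either update
order \citep{lwk,qj}. The variational formula for the $\lambda$-chain
reads
\begin{equation}\label{eq:var}
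1-\rho=\inf_f\frac{\E\,\Var(f(\theta)\mid\xi)}{\Var f(\theta)},
\end{equation}
the infimum being over $f$ with finite positive variance. If $\rho<1$,
the spectral theorem bounds the asymptotic variance of the ergodic
average of a square integrable $g(\xi)$ by
\begin{equation}\label{eq:clt}
\sigma_g^2\le\frac{1+\rho}{1-\rho}\,\Var g .
\end{equation}

\section{Upper Bounds on the Convergence Rate}\label{sec:upper}

\subsection{Establishing a Rate}

We do not use a minorization condition. Instead we bound the
conditional covariance matrix of the $S_i$. In large samples its size
relative to $\diag(\alpha_i)$ is the fraction of missing information,
a familiar approximation to $\rho$ \citep{sr}. The following result
gives an inequality at every sample size. It holds for
\eqref{eq:post} with any finite number of precisions.

\begin{proposition}\label{prop:reduce}
Let $\rho'\in(0,1)$. Suppose that for each $i$ we have $\nu_i>2$ and
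constants $q_i\ge0$ and $a_i\in(0,1)$ with
\begin{equation}\label{eq:a}
\rho'=\frac{q_i+a_i(\nu_i-q_i)}{\nu_i-2}.
\end{equation}
Suppose also that there are functions
$e_i(\lambda)\le\min\{D_i(\lambda),q_i/2\}$ such that
\begin{equation}\label{eq:cov}
\Var\Big(\sum_iv_iS_i\,\Big|\,\lambda\Big)\le
\sum_iv_i^2\{a_iD_i(\lambda)+(1-a_i)e_i(\lambda)\}
\quad\text{for all }v\text{ and }\lambda .
\end{equation}
Then $\rho\le\rho'$.
\end{proposition}

\begin{proof} See Appendix~\ref{app:reduce}. \end{proof}

\subsection{Orthogonal Designs}\label{sec:orth}

Let $\hat u=Z^+y$, where $Z^+$ is the Moore--Penrose inverse, and put
\[
K_R=\|y-Xb\|^2-\SSE,\qquad K_D=\|\hat u\|^2,\qquad
q_D=k,\qquad x_D=K_D/c_D .
\]
The fixed effects can be accounted for through their prior variance or
through their number. This gives two choices of the remaining
constants:
\[
\begin{array}{lll}
\text{Case 1:}& q_R=\rank Z, & x_R=\{K_R+\tr(XB^{-1}X^T)\}/c_R;\\[2pt]
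\text{Case 2:}& q_R=p+\rank Z, & x_R=K_R/c_R .
\end{array}
\]
Either may be used for any given model. In both, set
\[
\gamma_i=\frac{q_i}{\nu_i-2},\qquad \gamma=\max_i\gamma_i,\qquad
\nu=\min_i\nu_i .
\]
Case 2 does not involve $B$. Case 1 reproduces the constants of
\citet{jj}: if $Z^TZ$ is nonsingular then $\gamma$ is
\eqref{eq:jjgamma}, and for $b=0$ their constant in \eqref{eq:drift} is
\[
L=c_Rx_R+c_Dx_D+\SSE+2r_2\gamma_R+2d_2\gamma_D .
\]

Define
\[
\varphi(x,t)=\frac{2xt^2(1-t)}{1+xt^2},\qquad
\varphi_R(t)=\varphi(x_R,t),\qquad \varphi_D(t)=\varphi(x_D,1-t),
\]
so that \eqref{eq:kappa} says $\kappa=\max_t\{\varphi_R(t)+\varphi_D(t)\}$.
For $x\ge0$ let $\bar\kappa(x)$ be the root $s\in[0,2)$ of
$27s=x(2-s)^3$. It is continuous and strictly increasing in $x$, with
$\bar\kappa(0)=0$ and $\bar\kappa(27)=1$.

\begin{lemma}\label{lem:kappa}
We have $\max_{0\le t\le1}\varphi(x,t)=\bar\kappa(x)$. Moreover,
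$\kappa\le\bar\kappa(x_R)+\bar\kappa(x_D)$, and $\kappa-1$ has the same
sign as $\bar\kappa(x_R)+\bar\kappa(x_D)-1$. In particular, the set
$\{\kappa=1\}$ is the curve \eqref{eq:curve}.
\end{lemma}

\begin{proof}
Let $s=\bar\kappa(x)$. The inequality $\varphi(x,t)\le s$ is equivalent
to $xt^2(2-s-2t)\le s$. The left side is largest at $t=(2-s)/3$, where
it equals $x(2-s)^3/27=s$. This proves the first two claims. If
$\bar\kappa(x_R)+\bar\kappa(x_D)=1$, the two maximizers lie in
$[1/3,2/3]$ and sum to one, so $\kappa=1$. If the sum exceeds one,
shrink $(x_R,x_D)$ by a common factor until it equals one. Since
$\varphi(x,t)$ is strictly increasing in $x$ for $0<t<1$, the original
pair has $\kappa>1$.
\end{proof}

\begin{proposition}\label{prop:cov}
In either case, if $a_R,a_D\in(0,1)$ satisfy
$\sum_i\varphi_i(t)/a_i\le1$ for all $t\in[0,1]$, then \eqref{eq:cov}
holds for some $e_i\le\min\{D_i,q_i/2\}$.
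\end{proposition}

\begin{proof} See Appendix~\ref{app:cov}. \end{proof}

For nonnegative $\gamma_i$ and $s_i$, let $\cR(\gamma_i;s_i)$ denote the
largest eigenvalue of $\diag(\gamma_i)+zz^T$, where $z_i^2=s_i$. The
signs of the $z_i$ do not matter. We have
$\cR(\gamma_i;s_i)\ge\max_i\gamma_i$ and, for $\rho'>\max_i\gamma_i$,
\begin{equation}\label{eq:secular}
\cR(\gamma_i;s_i)<\rho'\quad\Longleftrightarrow\quad
\sum_i\frac{s_i}{\rho'-\gamma_i}<1 .
\end{equation}

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:model} with $X^TZ=0$. In either case, if
$\nu_i>q_i+2$ for each $i$, then
\begin{equation}\label{eq:upper}
\rho\le\max_{0\le t\le1}
\cR\Big(\gamma_i;\ \frac{\nu_i-q_i}{\nu_i-2}\,\varphi_i(t)\Big).
\end{equation}
Consequently \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
We may assume that the right side of \eqref{eq:upper} is below one.
Take $\rho'$ strictly between it and one. Solving \eqref{eq:a} gives
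$a_i=(\rho'-\gamma_i)(\nu_i-2)/(\nu_i-q_i)\in(0,1)$. By
\eqref{eq:secular}, $\sum_i\varphi_i(t)/a_i<1$ for every $t$.
Propositions~\ref{prop:cov} and~\ref{prop:reduce} give $\rho\le\rho'$,
which proves \eqref{eq:upper}.

Inequality \eqref{eq:main} is trivial if $\kappa\ge1$. Otherwise let
$\rho'>\gamma+\kappa(1-\gamma)+2\kappa/(\nu-2)$. Then for each $i$
\[
\rho'-\gamma_i>\kappa\Big(1-\gamma_i+\frac2{\nu_i-2}\Big)
=\kappa\,\frac{\nu_i-q_i}{\nu_i-2},
\]
and \eqref{eq:secular} shows that the right side of \eqref{eq:upper} is
less than $\rho'$.
\end{proof}

\begin{example}
Take the balanced random intercept design $Z=I_k\otimes1_m$, with
covariates centered within subjects. Then $K_D=\sum_j\bar y_j^2$, where
$\bar y_j$ is the mean response of subject $j$. If $d_1>1$ and
$\nu_R\ge\nu_D$, Case 1 gives
\[
1-\rho\ge\frac{2d_1(1-\kappa)-2}{2d_1+k-2}.
\]
For instance, $x_R,x_D\le1$ implies $\kappa<0.43$, and with $d_1=2$ we
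get $1-\rho\ge0.28/(k+2)$, whatever the values of $m$ and $p$. Notice
that $\kappa<1$ requires $d_2>\sum_j\bar y_j^2/54$. The bound is
therefore vacuous when $d_2$ is very small.
\end{example}

\subsection{General Designs}\label{sec:general}

In this subsection only, let $X$ be arbitrary and replace $Zu$ by
$Z_1u_1+\dots+Z_mu_m$, with arbitrary $Z_i$. The factors
$u_i\sim\mathrm N_{q_i}(0,\lambda_i^{-1}I)$ are independent given
$\lambda$, and the $\lambda_i$ have independent
$\mathrm{Gamma}(d_{i1},d_{i2})$ priors. For $1\le i\le m$ put
$\nu_i=2d_{i1}+q_i$, $c_i=2d_{i2}$ and $w_i=u_i$. Let $\hat y$ be the
projection of $y$ on the column space of $(X,Z_1,\dots,Z_m)$, let $q_R$
be the dimension of that space, and put
$w_R=\hat y-X\beta-\sum_iZ_iu_i$. For $i\in\{R,1,\dots,m\}$ define
\[
x_i=c_i^{-1}\sup_\lambda\|\E(w_i\mid\lambda)\|^2,\qquad
\gamma_i=\frac{q_i}{\nu_i-2}.
\]
The suprema are finite \citep[Lemma 3]{ah}. In the setting of
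Section~\ref{sec:orth} these are the Case 2 constants.

\begin{theorem}\label{thm:general}
If $\nu_i>q_i+2$ for each $i$, then
\[
\rho\le\cR\Big(\gamma_i;\ \frac{\nu_i-q_i}{\nu_i-2}\,\bar\kappa(x_i)\Big).
\]
Consequently \eqref{eq:main} holds with $\gamma=\max_i\gamma_i$,
$\nu=\min_i\nu_i$ and $\sum_i\bar\kappa(x_i)$ in place of $\kappa$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:general}. \end{proof}

By Lemma~\ref{lem:kappa}, with one random factor the threshold
$\sum_i\bar\kappa(x_i)=1$ is again the curve \eqref{eq:curve}.

\section{Lower Bounds on the Convergence Rate}\label{sec:lower}

We return to \eqref{eq:model} with $X^TZ=0$. As
$\nu_R,\nu_D\to\infty$, the bound \eqref{eq:upper} tends to
\[
\rho^*=\rho^*(\gamma_R,\gamma_D,x_R,x_D)
=\max_{0\le t\le1}\cR\big(\gamma_i;\ (1-\gamma_i)\varphi_i(t)\big).
\]
This function is continuous. By \eqref{eq:secular}, $\rho^*<1$ if and
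only if $\kappa<1$.

\begin{theorem}\label{thm:lower}
Fix $\gamma_R,\gamma_D\in[0,1)$ and $x_R,x_D>0$. There is a sequence of
models \eqref{eq:model} and data sets, with $X^TZ=0$ and
$N,\nu_R,\nu_D\to\infty$, whose Case 2 constants converge to
$(\gamma_R,\gamma_D,x_R,x_D)$ and whose rates $\rho_n$ satisfy the
following.
\begin{enumerate}
\item If $\kappa<1$, then $\rho_n\to\rho^*$.
\item If $\kappa>1$, then $1-\rho_n\le e^{-cN}$ for some $c>0$ and all
large $n$.
\end{enumerate}
If $\gamma_R=0$, then $p=1$ and the Case 1 constants have the same
limits. If also $\gamma_D=0$, then $k=1$ and $Z^TZ$ is nonsingular.
\end{theorem}

\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The hyperparameters vary along the sequence, and in particular
$d_1\to\infty$. This is unavoidable if $\nu_D\to\infty$ while
$\gamma_D$ stays away from one.

\begin{corollary}\label{cor:exact}
Let $\gamma_R,\gamma_D\in[0,1)$ and $x_R,x_D\ge0$. Among sequences of
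models \eqref{eq:model} with $X^TZ=0$, $\nu\to\infty$ and Case 2
constants converging to these values, the largest possible value of
$\limsup\rho_n$ is $\min\{1,\rho^*\}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} shows that no larger value occurs. To attain
it, apply Theorem~\ref{thm:lower} at $(x_R+\epsilon,x_D+\epsilon)$,
where $\kappa\ne1$ for all small $\epsilon>0$, and take a diagonal
sequence as $\epsilon\downarrow0$.
\end{proof}

The simpler bound \eqref{eq:main} is sharp for the drift rate
\eqref{eq:jjgamma} itself.

\begin{corollary}\label{cor:product}
Let $\gamma\in[0,1)$ and $\kappa\in(0,1)$. There is a sequence of models
\eqref{eq:model} with $X^TZ=0$, $Z^TZ$ nonsingular and $\nu\to\infty$,
whose Case 1 values of $(\gamma,\kappa)$ converge to the given pair and
for which $1-\rho_n\to(1-\gamma)(1-\kappa)$.
\end{corollary}

\begin{proof} See Appendix~\ref{app:product}. \end{proof}

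\citet{jj} also allow mixture priors, and their drift constants are
then maxima over the components. The next result shows that
\eqref{eq:main} has no such extension. Here $\rho$ refers to the
sampler that draws from the exact full conditionals, so the mixture
weights in the conditional of $\beta$ depend on $\lambda_R$ and $y$.

\begin{proposition}\label{prop:mix}
Let $x,r_1,r_2>0$ and $N\ge2$. There is a model with $p=1$, no random
effects and prior
$\beta\sim\eta\,\mathrm N(b_1,B^{-1})+(1-\eta)\,\mathrm N(b_2,B^{-1})$
such that each component has Case 2 constant $x_R\le x$, and yet
\[
1-\rho\le\frac{8}{(2r_1+N-2)\log^2(1+x)} .
\]
\end{proposition}

\begin{proof} See Appendix~\ref{app:mix}. \end{proof}

We have not determined how fast the worst-case gap closes on the curve
$\kappa=1$. Nor do we claim that the bound in
Theorem~\ref{thm:general} is attained, or that its threshold is sharp
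for two or more random factors.

\section{A Numerical Example}\label{sec:num}

\citet{jj} regress the premiums of $N=341$ health plans on $p=3$
predictors, with no random effects and $r_1=3.122\times10^{-6}$. Let
$R^2=1-\SSE/\|y-Xb\|^2$ be the coefficient of determination relative to
the prior mean. In Case 2 we have $x_R\le R^2/(1-R^2)$, so
Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:hmo}
\rho\le\frac{3+338\,\bar\kappa\{R^2/(1-R^2)\}}{339}
\end{equation}
for every prior covariance matrix $B^{-1}$.

Their prior is centered at the least squares estimate. Ignoring the
rounding of that estimate, $R^2=0$ and so $\rho\le3/339<0.009$. By
\eqref{eq:clt}, for every square integrable function of $\beta$ the
asymptotic variance is at most $342/336<1.018$ times its value under
independent sampling. Table~\ref{tab} shows how the guarantee weakens
as $b$ moves away from the least squares estimate.

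\begin{table}[h]
\centering
\caption{The bound \eqref{eq:hmo}, with entries rounded up.}\label{tab}
\begin{tabular}{lccccc}
\hline
$R^2$ & 0 & 0.5 & 0.8 & 0.9 & 0.95\\
\hline
$\bar\kappa$ & 0 & 0.212 & 0.500 & 0.713 & 0.911\\
Bound on $\rho$ & 0.009 & 0.221 & 0.508 & 0.720 & 0.918\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

We combine a Poincar\'e inequality in $\lambda$ with a covariance bound
for the gradient of a conditional expectation, as in two-scale
arguments such as that of \citet{govw}. The Poincar\'e inequality is an
instance of the one-dimensional method of \citet{cw}; see also
\citet{bj}. At $w=0$ it is the classical inequality for the gamma law,
and at $w=1$ it is that of \citet{bl}.

\begin{lemma}\label{lem:poincare}
Let $e^\theta\sim\mathrm{Gamma}(\alpha,T)$ with $\alpha>1$, and let
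$0\le w\le1$. For locally Lipschitz, square integrable $f$,
\[
\Var f(\theta)\le\E\left[\frac{f'(\theta)^2}{(1-w)Te^\theta+w(\alpha-w)}\right].
\]
\end{lemma}

\begin{proof}
Let $\psi(\theta)\propto\exp(\alpha\theta-Te^\theta)$ be the density of
$\theta$ and put $h(\theta)=e^{-w\theta}(Te^\theta-\alpha+w)$. Then
$(e^{-w\theta}\psi)'=-h\psi$, so $\int h\psi=0$ and
$\int_\theta^\infty h\psi=e^{-w\theta}\psi(\theta)$. Also
\[
h'(\theta)=e^{-w\theta}\{(1-w)Te^\theta+w(\alpha-w)\}>0 .
\]
For $s<t$, the Cauchy--Schwarz inequality gives
$\{f(t)-f(s)\}^2\le\{h(t)-h(s)\}\int_s^tf'^2/h'$. Integrating against
$\psi(s)\psi(t)$ over $s<t$ yields
\[
\Var f\le\int\frac{f'(\theta)^2}{h'(\theta)}
\iint_{s<\theta<t}\{h(t)-h(s)\}\psi(s)\psi(t)\,ds\,dt\,d\theta .
\]
The inner double integral equals $\int_\theta^\infty h\psi$, and the
result follows.
\end{proof}

The $\theta_i$ are independent given $\xi$. Hence the Efron--Stein
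inequality and Lemma~\ref{lem:poincare} give, for any $w_i\in[0,1]$,
\begin{equation}\label{eq:tensor}
\E\,\Var(f(\theta)\mid\xi)\le\sum_i\E\,\frac{(\partial_if)^2}{Q_i},
\qquad Q_i=(1-w_i)S_i+w_i(\alpha_i-w_i).
\end{equation}

\begin{lemma}\label{lem:inverse}
If $\Var(S_i\mid\lambda)\le D_i(\lambda)$ for all $\lambda$, then for all
$\lambda$ and all $c\ge0$,
\[
\E\{(S_i+1+c)^{-1}\mid\lambda\}\le\{D_i(\lambda)+c\}^{-1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:post}, $\partial_iD_i=D_i-\Var(S_i\mid\lambda)\ge0$. For
$z\ge0$, let $\lambda^z$ be $\lambda$ with $\lambda_i$ multiplied by
$1+z$. Tilting the law of $\xi$ given $\lambda$ by $e^{-zS_i}$ produces
its law given $\lambda^z$. Therefore
\[
-\frac{d}{dz}\log\E(e^{-zS_i}\mid\lambda)=\frac{D_i(\lambda^z)}{1+z}
\ge\frac{D_i(\lambda)}{1+z},
\]
and so $\E(e^{-zS_i}\mid\lambda)\le(1+z)^{-D_i}$. Multiply by
$e^{-z(1+c)}\le(1+z)^{-1-c}$ and integrate over $z>0$.
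\end{proof}

We now prove the proposition. Equation \eqref{eq:a} can be written as
\[
(\rho'-a_i)(\alpha_i-1)=a_i+(1-a_i)q_i/2 .
\]
Thus $w_i=1-a_i/\rho'$ lies in $(0,1)$, and with this choice
\[
\rho'Q_i=a_iS_i+(\rho'-a_i)(\alpha_i-w_i)\ge a_i(S_i+1)+(1-a_i)q_i/2 .
\]
Put $\Omega_i=a_iD_i+(1-a_i)q_i/2>0$. Since $e_i\le D_i$, condition
\eqref{eq:cov} implies the hypothesis of Lemma~\ref{lem:inverse}. Hence
\begin{equation}\label{eq:Q}
\E(Q_i^{-1}\mid\lambda)\le\rho'/\Omega_i .
\end{equation}

Let $g(\xi)$ be bounded and put $f(\theta)=\E(g\mid\lambda)$. The
conditional laws of $\xi$ form an exponential family, so $f$ is smooth
and $\partial_if=-\Cov(g,S_i\mid\lambda)$. The Cauchy--Schwarz
inequality, \eqref{eq:cov} and $e_i\le q_i/2$ give
$(\sum_iv_i\partial_if)^2\le\Var(g\mid\lambda)\sum_iv_i^2\Omega_i$.
Taking $v_i=\partial_if/\Omega_i$ we obtain the Cram\'er--Rao bound
\[
\sum_i(\partial_if)^2/\Omega_i\le\Var(g\mid\lambda).
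\]
Together with \eqref{eq:tensor} and \eqref{eq:Q}, this gives
\[
\langle g,(P-P^2)g\rangle=\E\,\Var(f\mid\xi)
\le\rho'\,\E\,\Var(g\mid\lambda)=\rho'\langle g,(I-P)g\rangle .
\]
Bounded functions are dense in $L^2$, so $(I-P)(\rho'I-P)$ is a
nonnegative operator. The spectrum of $P$ therefore avoids
$(\rho',1)$. If $1$ were in the spectrum of $P$ on functions of mean
zero, it would be isolated and hence an eigenvalue. An eigenfunction
would satisfy $g(\xi)=\E(g\mid\lambda)$ almost surely. Because the
density \eqref{eq:post} is positive, this forces $g$ to be constant, a
contradiction. Hence $\rho\le\rho'$. \qed

\subsection{Proof of Proposition~\ref{prop:cov}}\label{app:cov}

Let $\hat\beta=X^+y$. Since $X^TZ=0$,
\[
2T_R=c_R+\|X(\hat\beta-\beta)\|^2+\|Z(\hat u-u)\|^2 .
\]
We choose $p+k$ coordinates that are independent given $\lambda$.

\emph{Fixed coordinates.} Expand $X(\hat\beta-\beta)$ in an orthonormal
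eigenbasis of $XB^{-1}X^T$ on the column space of $X$, with eigenvalues
$\tau_j>0$. If coordinate $j$ has prior mean $o_j$, then given $\lambda$
it is $\mathrm N(t_jo_j,(1-t_j)/\lambda_R)$, where
$t_j=1/(1+\lambda_R\tau_j)$. Put $K_{Rj}=o_j^2$, $K_{Dj}=0$ and
$\sigma_{Dj}=0$.

\emph{Random coordinates.} Expand $u$ and $\hat u$ in an orthonormal
eigenbasis of $Z^TZ$, with eigenvalues $\zeta_j\ge0$. Given $\lambda$ we
have $u_j\sim\mathrm N((1-t_j)\hat u_j,t_j/\lambda_D)$, where
$t_j=\lambda_D/(\zeta_j\lambda_R+\lambda_D)$. Put
$K_{Rj}=\zeta_j\hat u_j^2$, $K_{Dj}=\hat u_j^2$ and $\sigma_{Dj}^2=t_j$.

Then $\sum_jK_{ij}=K_i$. With independent standard normal $G_j$ and a
suitable choice of signs,
\[
2S_i=\lambda_ic_i+\sum_j(m_{ij}+\sigma_{ij}G_j)^2,
\]
where
\[
\sigma_{Rj}^2=1-t_j,\qquad m_{Rj}^2=\lambda_RK_{Rj}t_j^2,\qquad
m_{Dj}^2=\lambda_DK_{Dj}(1-t_j)^2 .
\]
It follows that $2D_i=\lambda_ic_i+\sum_j(m_{ij}^2+\sigma_{ij}^2)$ and
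\begin{equation}\label{eq:split}
\Var\Big(\sum_iv_iS_i\,\Big|\,\lambda\Big)
=\sum_j\Big(\sum_iv_im_{ij}\sigma_{ij}\Big)^2
+\frac12\sum_j\Big(\sum_iv_i\sigma_{ij}^2\Big)^2 .
\end{equation}

Let $M_{ij}=(\lambda_iK_{ij}/x_i+m_{ij}^2)/2$, with $0/0=0$. Direct
substitution gives $m_{ij}^2\sigma_{ij}^2=\varphi_i(t_j)M_{ij}$. By the
Cauchy--Schwarz inequality and the hypothesis,
\begin{equation}\label{eq:meanpart}
\Big(\sum_iv_im_{ij}\sigma_{ij}\Big)^2
\le\Big(\sum_i\frac{\varphi_i(t_j)}{a_i}\Big)\sum_ia_iv_i^2M_{ij}
\le\sum_ia_iv_i^2M_{ij}.
\end{equation}
Since $\sum_i\sigma_{ij}^2\le1$, we also have
\begin{equation}\label{eq:varpart}
\Big(\sum_iv_i\sigma_{ij}^2\Big)^2\le\sum_iv_i^2\sigma_{ij}^2 .
\end{equation}

In Case 2 set $e_i=\sum_j\sigma_{ij}^2/2$. Then
$e_i\le\min\{D_i,q_i/2\}$, because $\sigma_{Rj}=0$ when $\zeta_j=0$.
Also $\sum_jM_{ij}\le D_i-e_i$. Substituting \eqref{eq:meanpart} and
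\eqref{eq:varpart} into \eqref{eq:split} gives \eqref{eq:cov}.

In Case 1 define $e_i$ by summing over the random coordinates only.
Again $e_i\le\min\{D_i,q_i/2\}$. For the fixed coordinates we replace
\eqref{eq:varpart} by another bound. Here $x_R>0$, and
$1-t\le2(1-\sqrt t)$ gives
\[
\frac{x_Rt(1-t)}{1+x_Rt}\le\varphi_R(\sqrt t)\le a_R .
\]
As $\lambda_R\tau_j=(1-t_j)/t_j$, this implies
$\sigma_{Rj}^4\le a_R(\sigma_{Rj}^2+\lambda_R\tau_j/x_R)$. Finally,
$K_R+\sum_j\tau_j=c_Rx_R$, so
\[
\sum_jM_{Rj}+\frac12\sum_{j\text{ fixed}}
\Big(\sigma_{Rj}^2+\frac{\lambda_R\tau_j}{x_R}\Big)=D_R-e_R .
\]
The terms indexed by $D$ are unchanged, and \eqref{eq:cov} follows as
before. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

The posterior has the form \eqref{eq:post} with $2T_i=c_i+\|w_i\|^2$.
By the argument for Theorem~\ref{thm:upper}, it suffices to establish
\eqref{eq:cov} when $a_i\in(0,1)$ and $\sum_i\bar\kappa(x_i)/a_i\le1$.

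Fix $\lambda$. Stack $B^{1/2}(\beta-b)$ and the blocks
$W_i=\lambda_i^{1/2}w_i$ into one vector $W$, regarding $W_i$ as an
element of a space of dimension $q_i$. Then $W$ is an injective affine
function of $\xi$, and the conditional density of $\xi$ is proportional
to $e^{-\|W\|^2/2}$. Hence $W\sim\mathrm N(\mu,\Gamma)$ with $\Gamma$ an
orthogonal projection. Write $\mu_i$ and $\Gamma_{ii}$ for the mean and
covariance of $W_i$, and set $e_i=\tr(\Gamma_{ii})/2\le q_i/2$. Then
\[
D_i-e_i=(\lambda_ic_i+\|\mu_i\|^2)/2\ge0 .
\]

We claim that
\begin{equation}\label{eq:claim}
\mu_i^T\Gamma_{ii}\mu_i\le\bar\kappa(x_i)(D_i-e_i).
\end{equation}
If $x_i=0$ then $\mu_i=0$, so assume $x_i>0$. Let $1-t_j\in[0,1]$ be the
eigenvalues of $\Gamma_{ii}$ and $\mu_{ij}$ the corresponding
coordinates of $\mu_i$. Replacing $\lambda_i$ by $(1-z)\lambda_i$, with
$0\le z<1$, tilts the conditional law by $e^{z\|W_i\|^2/2}$, where
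$W_i$ keeps its original scaling. The mean of coordinate $j$ becomes
$\mu_{ij}/\{1-z(1-t_j)\}$. By the definition of $x_i$, the squares of
these means sum to at most $\lambda_ic_ix_i$. Letting $z\uparrow1$ shows
that $\mu_{ij}=0$ when $t_j=0$, and that
\[
\sum_{j:\,t_j>0}\frac{\mu_{ij}^2}{x_it_j^2}\le\lambda_ic_i .
\]
Lemma~\ref{lem:kappa} gives
$2(1-t_j)\le\bar\kappa(x_i)\{1+1/(x_it_j^2)\}$. Multiplying by
$\mu_{ij}^2/2$ and summing proves \eqref{eq:claim}.

Let $A$ be the diagonal operator that multiplies block $i$ by $v_i$ and
the $\beta$ block by zero. Then
\[
\Var\Big(\sum_iv_iS_i\,\Big|\,\lambda\Big)
=\|\Gamma A\mu\|^2+\tfrac12\tr(A\Gamma A\Gamma).
\]
The second term is at most $\tr(A^2\Gamma)/2=\sum_iv_i^2e_i$. By the
triangle inequality, \eqref{eq:claim} and the Cauchy--Schwarz
inequality, the first is at most
\[
\Big(\sum_i|v_i|(\mu_i^T\Gamma_{ii}\mu_i)^{1/2}\Big)^2
\le\sum_ia_iv_i^2(D_i-e_i).
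\]
This is \eqref{eq:cov}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Taking $w_i=1$ in \eqref{eq:tensor} and using \eqref{eq:var}, we have
\begin{equation}\label{eq:test}
1-\rho\le\frac1{\Var f}\sum_i\frac{\E(\partial_if)^2}{\alpha_i-1}
\end{equation}
for every Lipschitz $f(\theta)$ with finite positive variance.

\paragraph{The models.}
If $\kappa<1$, let $t_0$ attain the maximum defining $\rho^*$. Otherwise
let it attain the maximum defining $\kappa$. Both $\varphi_i$ vanish at
$0$ and $1$, so we may take $t_0\in(0,1)$. Put
\[
\zeta=\frac{1-t_0}{t_0},\qquad \mu_R=\zeta\Big(\frac1{x_R}+t_0^2\Big),
\qquad \mu_D=\frac1{x_D}+(1-t_0)^2 .
\]
For large $n$ choose the dimensions
\[
p=1+\Big\lfloor\frac{2n\mu_R\gamma_R}{1-\gamma_R}\Big\rfloor,\qquad
k=1+\Big\lfloor\frac{2n\mu_D\gamma_D}{1-\gamma_D}\Big\rfloor,\qquad
N=\lceil2n\mu_R\rceil+p-1,
\]
and the hyperparameters
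\[
r_1=n\mu_R+\frac{p-N}2>0,\quad r_2=1,\quad d_1=n\mu_D,\quad
d_2=\frac n{x_D},\quad b=0,\quad B=\frac1pI_p .
\]
With $\mathbf e_1,\dots,\mathbf e_N$ the standard basis of
$\mathbb R^N$, let
\[
Z=(\sqrt\zeta\,\mathbf e_1,0,\dots,0),\quad
X=(\mathbf e_2,\dots,\mathbf e_{p+1}),\quad
y=\sqrt{2n\zeta}\,\mathbf e_1+\sqrt{2n\zeta/x_R-2}\;\mathbf e_N .
\]
Then $X^TZ=0$, $K_R=2n\zeta=c_Rx_R$ and $K_D=2n=c_Dx_D$. Also
$\alpha_R=n\mu_R+p/2$ and $\alpha_D=n\mu_D+k/2$, so
$\alpha_i/n\to\mu_i/(1-\gamma_i)$. The Case 2 constants therefore have
the required limits. If $\gamma_R=0$, then $p=1$ and
$\tr(XB^{-1}X^T)=1$, so the Case 1 constants have these limits too.

Integrating $\xi$ out of \eqref{eq:post} shows that $\theta$ has density
proportional to $e^{-n\Psi-U_n}$, where $\Psi(\theta)=F(\theta)-\mu^T\theta$
and
\[
F=\frac{\zeta\lambda_R}{x_R}+\frac{\lambda_D}{x_D}
+\frac{\zeta\lambda_R\lambda_D}{\zeta\lambda_R+\lambda_D},\qquad
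U_n=\frac p2\log\Big(1+\frac1{p\lambda_R}\Big)
+\frac12\log\Big(1+\frac{\zeta\lambda_R}{\lambda_D}\Big).
\]
We use only two properties of $U_n$: it is nonnegative, and on each
compact set it and its gradient are bounded uniformly in $n$.

With $t=\lambda_D/(\zeta\lambda_R+\lambda_D)$, differentiation gives
\begin{gather*}
\partial_RF=\zeta\lambda_R(x_R^{-1}+t^2),\qquad
\partial_DF=\lambda_D\{x_D^{-1}+(1-t)^2\},\\
\nabla^2\Psi=\diag(\partial_iF)-\omega
\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\end{gather*}
where
\[
\omega=2\zeta\lambda_Rt^2(1-t)=\varphi_R(t)\,\partial_RF
=\varphi_D(t)\,\partial_DF .
\]
At $\theta=0$ we have $t=t_0$ and $\nabla F=\mu$, so $\nabla\Psi(0)=0$.
Write $H=\nabla^2\Psi(0)$.

\paragraph{Part 1.}
Since $\omega\sum_i(\partial_iF)^{-1}=\sum_i\varphi_i(t)\le\kappa<1$, the
Hessian of $\Psi$ is positive definite everywhere. Hence
$\Psi(\theta)-\Psi(0)\ge c\min\{\|\theta\|^2,\|\theta\|\}$ for some
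$c>0$. The density of $h=\sqrt n\,\theta$ is proportional to
\[
\exp\big[-n\{\Psi(h/\sqrt n)-\Psi(0)\}-U_n(h/\sqrt n)+U_n(0)\big].
\]
This converges pointwise to $e^{-h^THh/2}$ and is bounded by a constant
times $\exp(-c\min\{\|h\|^2,\|h\|\})$. By dominated convergence,
$n\,\Cov(\theta)\to H^{-1}$. Let
$J=\diag\big(\sqrt{(1-\gamma_i)/\mu_i}\big)$. Applying \eqref{eq:test}
to $f=v^T\theta$ gives
\[
\limsup_n(1-\rho_n)\le\min_{v\ne0}\frac{\|Jv\|^2}{v^TH^{-1}v},
\]
and the right side is the smallest eigenvalue of $JHJ$. Now
$JHJ=I-\diag(\gamma_i)-zz^T$ with $z_i^2=(1-\gamma_i)\varphi_i(t_0)$, so
that eigenvalue is $1-\rho^*$. Thus $\liminf\rho_n\ge\rho^*$.
Theorem~\ref{thm:upper} gives $\limsup\rho_n\le\rho^*$.

\paragraph{Part 2.}
For $v=(\mu_R^{-1},-\mu_D^{-1})^T$ we have
$v^THv=(\mu_R^{-1}+\mu_D^{-1})(1-\kappa)<0$. We can therefore fix
$\epsilon>0$ and levels $\ell',\ell$ with
\[
\max\{\Psi(\epsilon v),\Psi(-\epsilon v)\}<\ell'<\ell<\Psi(0).
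\]
The points $\pm\epsilon v$ lie on opposite sides of the diagonal
$\theta_R=\theta_D$. On that diagonal,
$\Psi(s,s)=e^sF(0)-(\mu_R+\mu_D)s$ is convex and stationary at $s=0$, so
$\Psi\ge\Psi(0)$ there. Dropping the last term of $F$ shows that
$\Psi(\theta)\ge c\|\theta\|-C$ for some $c,C>0$. Hence
$\{\Psi\le\ell\}$ is compact and misses the diagonal. It therefore
misses a strip $|\theta_R-\theta_D|\le\delta$, for some $\delta>0$.

Let $\pi_0$ be the posterior probability of the strip, and $\pi_\pm$
those of the two remaining half-planes. The integral of $e^{-n\Psi-U_n}$
over the strip is at most $e^{-(n-1)\ell}\int e^{-\Psi}$. Each
half-plane contains a fixed ball on which $\Psi<\ell'$, so its integral
is at least a positive constant times $e^{-n\ell'}$. Thus
\[
\pi_0/\min\{\pi_+,\pi_-\}=O(e^{-n(\ell-\ell')}),
\]
and in particular $\max\{\pi_+,\pi_-\}\ge1/3$ for large $n$. Let $f$ be
$0$ on one half-plane, $1$ on the other and linear across the strip.
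Then $\Var f\ge\pi_+\pi_-$ and $\E(\partial_if)^2\le\pi_0/(4\delta^2)$.
By \eqref{eq:test}, $1-\rho_n=O(e^{-n(\ell-\ell')})$. Since $N=O(n)$,
the proof is complete. \qed

\subsection{Proof of Corollary~\ref{cor:product}}\label{app:product}

Use the construction above with $\gamma_R=0$, $\gamma_D=\gamma$,
$\bar\kappa(x_D)=\kappa$ and $x_R$ small. As $x_R\downarrow0$ we have
$\varphi_R\to0$ uniformly. Hence the maximum in \eqref{eq:kappa} tends
to $\kappa$, while $\rho^*\to\gamma+\kappa(1-\gamma)$ and
$\varphi_D(t_0)\to\kappa$. It follows that
$\mu_D/\mu_R=\varphi_R(t_0)/\varphi_D(t_0)\to0$. For small $x_R$ we
therefore have $\lim_n\nu_D/\nu_R<1$, and so $N>k+2$ for large $n$.

Replace the zero columns of $Z$ by
$k^{-1/2}\mathbf e_3,\dots,k^{-1/2}\mathbf e_{k+1}$. Now $Z^TZ$ is
nonsingular, $X^TZ=0$, and $K_R$, $K_D$ and $\SSE$ are unchanged. The
maximum in \eqref{eq:jjgamma} is its second entry, which tends to
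$\gamma$. The function $U_n$ gains the term
\[
\frac{k-1}2\log\Big(1+\frac{\lambda_R}{k\lambda_D}\Big),
\]
and retains the two properties used above. Thus
$\liminf\rho_n\ge\rho^*$ still holds. A diagonal sequence with
$x_R\downarrow0$ has $\limsup(1-\rho_n)\le(1-\gamma)(1-\kappa)$, and
\eqref{eq:main} supplies the reverse inequality. \qed

\subsection{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

Take $X=\mathbf e_1$ and $y=\mathbf e_2$, so that $c_R=2r_2+1$. Let
$b_1=0$, $b_2=\sqrt{xc_R}$, $B^{-1}=\tau$ and
$\eta/(1-\eta)=(1+x)^{-\alpha_R}$. The two components have $x_R=0$ and
$x_R=x$. The posterior density of $\lambda=\lambda_R$ is proportional to
\[
\lambda^{\alpha_R-1}e^{-\lambda c_R/2}(1+\lambda\tau)^{-1/2}
\Big[\eta+(1-\eta)\exp\Big\{-\frac{\lambda xc_R}{2(1+\lambda\tau)}\Big\}\Big].
\]
As $\tau\downarrow0$, this law tends to the equal mixture of
$\mathrm{Gamma}(\alpha_R,c_R/2)$ and
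$\mathrm{Gamma}(\alpha_R,(1+x)c_R/2)$. By dominated convergence the
moments of $\log\lambda$ converge too. The limiting variance of
$\log\lambda$ strictly exceeds $\log^2(1+x)/4$, so the same is true for
small $\tau$. The mixture prior leaves the conditional law of $\lambda$
given $\beta$ unchanged, so \eqref{eq:test} applies. Taking
$f=\log\lambda$ gives the result. \qed

\end{document}
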